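# SNR Dependence of the Critical Mismatch of Large Dimensional Adaptive Subspace Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adaptive normalized matched filter (ANMF) is usually preferred when the steering vector is accurate, and the adaptive subspace matched filter (ASMF) when it is not. Published simulations suggest that the mismatch at which the two tie does not depend on the signal-to-noise ratio (SNR). We determine this dependence for the large dimensional detection probabilities of the regularized detectors, at a fixed subspace rank and a common false alarm probability. The main tool is a Gaussian inequality: the efficiency of a positive definite Hermitian form in two or more variables, relative to the noncoherent matched filter, strictly increases with the SNR. This holds for all weights, signal directions and false alarm probabilities. In Gaussian clutter the two detection curves therefore cross at most once, and the critical mismatch strictly decreases while it is positive and finite. In compound Gaussian clutter, the efficiency remains monotone for all ranks and false alarm probabilities if and only if the logarithm of the texture is constant or has a log-concave density. Within this class we also find the winner at high SNR, assuming a common regularization parameter and a subspace that contains the nominal vector. In Gaussian and K clutters the ASMF eventually wins in every direction of the subspace but one. In Pareto clutter the ANMF keeps an open set of directions at every SNR.

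**Index Terms**—Adaptive subspace matched filters, steering vector mismatch, Gaussian quadratic forms, Marcum Q-function, relative efficiency, compound Gaussian clutter.

## I. INTRODUCTION

A radar designer who distrusts the nominal steering vector has two standard options. The ANMF [1] tests the nominal direction only, and loses signal energy when that direction is wrong. A subspace detector [2], [3] collects the energy of a whole subspace, and pays for it with a higher threshold. The choice is governed by the *critical mismatch*, at which the two detection probabilities coincide.

When the dimension is comparable to the number of training samples, both detectors are run with regularized covariance estimates. Their asymptotic performance was derived in [4], [5] for the ANMF, and by Ben Atitallah, Kammoun, Alouini and Al-Naffouri [6] for the ASMF. Later work improved the shrinkage and the normalization of rank-one detectors [7], [8]. In [6, Sec. V-B], the critical mismatch was located by simulation at three SNR values, in Gaussian and K clutters. No dependence on the SNR was seen, and the authors suggested that a stronger target might leave the severity of the mismatch unchanged.

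This raises a question. For a given steering vector, can the better of the two detectors change with the SNR, and if so, in which direction and how often? The question is delicate because regularization makes the limiting ASMF statistic a noncentral chi-square sum with unequal weights, which has no convenient closed form.

Related comparisons have a long history. With equal weights, the ratio of the SNRs that the two detectors need is Marcum's noncoherent integration loss [9]. It is also the Pitman efficiency between chi-square tests with different degrees of freedom, studied by Rothe [10]. Das Gupta and Perlman [11] showed that additional degrees of freedom reduce the power. Mathew and Nordström [12] showed that a weighted chi-square sum increases stochastically when noncentrality is moved to larger weights. Monotonicity and log-concavity properties of Marcum functions are given in [13]–[15]. These results do not say how the efficiency varies along the power curve. To our knowledge its monotonicity has not been proved, even for equal weights.

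We prove that the efficiency is strictly increasing for arbitrary positive weights, in both the real and the complex case. We then characterize the textures that preserve this property and compute the limit of the efficiency for each of them. For these textures, which include those simulated in [6], a positive and finite asymptotic critical mismatch is never independent of the SNR. The inequality also gives a sharp lower bound on the asymptotic detection probability, valid for every SNR and texture, which can be used to select the regularization parameter.

Section II recalls the detectors and their asymptotic laws. Section III states the inequality, and Section IV applies it to the two detectors. Section V works out an example. The main proofs are in the appendices.

*Notations:* Boldface letters denote vectors and matrices, and $(\cdot)^*$ is the conjugate transpose. The standard normal distribution function and density are $\Phi$ and $\phi$. The variables $V,V'$ are unit exponentials, independent of everything else. We write $G_\nu(\lambda)$ for half of a chi-square variable with $2\nu$ degrees of freedom and noncentrality $2\lambda$. Thus $\mathbb P[G_\nu(\lambda)>b]=Q_\nu(\sqrt{2\lambda},\sqrt{2b})$, where $Q_\nu$ is the Marcum function.

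## II. PROBLEM STATEMENT

The cell under test contains $\mathbf y=\alpha\mathbf v+\mathbf x\in\mathbb C^N$, where $\mathbf v$ is the actual steering vector and $\alpha=0$ under the null hypothesis. The receiver knows a nominal vector $\mathbf p$, an $N\times r$ matrix $\mathbf H$ and target-free samples $\mathbf x_1,\dots,\mathbf x_n$.

**Assumption A-1.** The vectors $\mathbf x,\mathbf x_1,\dots,\mathbf x_n$ are independent copies of $\sqrt\tau\,\mathbf C^{1/2}\mathbf w$. Here $\mathbf w$ is standard complex Gaussian and the texture $\tau>0$ is independent of $\mathbf w$, with $\tau=1$ in Gaussian clutter. The matrix $\mathbf C$ is positive definite with bounded norm, $\operatorname{tr}\mathbf C=N$, and $N/n\to c\in(0,\infty)$.

**Assumption A-2.** The rank $r\ge2$ is fixed. The vectors $\mathbf p$, $\mathbf v$ and the columns of $\mathbf H$ have unit norm. Both $\mathbf p^*\mathbf C\mathbf p$ and $\lambda_{\min}(\mathbf H^*\mathbf C\mathbf H)$ are bounded away from zero.

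Let $\hat{\mathbf M}$ be a covariance estimate with regularization parameter $\rho$. In Gaussian clutter it is the regularized sample covariance matrix $\frac{1-\rho}{n}\sum_i\mathbf x_i\mathbf x_i^*+\rho\mathbf I$, with $0<\rho\le1$. Otherwise it is the regularized Tyler estimator of [6, Sec. III-B], with $\max(0,1-1/c)<\rho\le1$. The ASMF statistic is

$$
S_N=\frac{\mathbf y^*\hat{\mathbf M}^{-1}\mathbf H(\mathbf H^*\hat{\mathbf M}^{-1}\mathbf H)^{-1}\mathbf H^*\hat{\mathbf M}^{-1}\mathbf y}{\mathbf y^*\hat{\mathbf M}^{-1}\mathbf y}.
$$

The ANMF statistic is obtained by putting $\mathbf p$ in place of $\mathbf H$.

Let $\mathbf Q=(\mathbf I+(1-\rho)m\mathbf C)^{-1}$, where $m>0$ solves $1/m=\rho+\frac{1-\rho}{n}\operatorname{tr}\mathbf C\mathbf Q$. Put $\zeta=1-\frac{(1-\rho)^2m^2}{n}\operatorname{tr}\mathbf C^2\mathbf Q^2$, which is positive, and

$$
\boldsymbol\Sigma=\frac{\mathbf H^*\mathbf C\mathbf Q^2\mathbf H}{\zeta},\qquad
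\mathbf W=\frac{\boldsymbol\Sigma^{1/2}(\mathbf H^*\mathbf Q\mathbf H)^{-1}\boldsymbol\Sigma^{1/2}}{\frac1N\operatorname{tr}\mathbf C\mathbf Q},\qquad
\mathbf u=\boldsymbol\Sigma^{-1/2}\mathbf H^*\mathbf Q\mathbf v .
$$

For $\mathbf z$ standard complex Gaussian in $\mathbb C^r$, define

$$
\beta(\lambda)=\mathbb P\big[(\mathbf z+\sqrt\lambda\,\mathbf u)^*\mathbf W(\mathbf z+\sqrt\lambda\,\mathbf u)>t\big].\tag{1}
$$

**Proposition 1** ([6, Theorems 3–5]). *Under A-1 and A-2, for fixed $\alpha\ge0$, $t>0$ and $\rho$,*

$$
\mathbb P[S_N>t/N]-\mathbb E\,\beta(\alpha^2/\tau)\to0 .
$$

*The same holds for the ANMF, with $\mathbf p$ in place of $\mathbf H$. For the Tyler estimator, $\mathbf W$ and $\mathbf u$ are evaluated at the transformed parameter $\underline\rho\in(0,1]$ of [6, Sec. IV], which does not depend on $\alpha$, $\mathbf v$ or the texture.*

Our results hold for every value of the parameter, so we do not distinguish $\rho$ from $\underline\rho$. The two detectors may use different values, provided these do not depend on $\alpha$.

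Set both thresholds so that the asymptotic false alarm probability is $\eta\in(0,1)$. The asymptotic detection probabilities are then

$$
P_{\rm ASMF}(\alpha)=\mathbb E\,\beta(\alpha^2/\tau),\qquad P_{\rm ANMF}(\alpha)=\mathbb E\,B_1(g\alpha^2/\tau),\tag{2}
$$

where

$$
B_1(\lambda)=Q_1\big(\sqrt{2\lambda},\sqrt{-2\log\eta}\big),\qquad g=\frac{\zeta\,|\mathbf p^*\mathbf Q\mathbf v|^2}{\mathbf p^*\mathbf C\mathbf Q^2\mathbf p}.
$$

Suppose that $\mathbf v=\mathbf v(f)$ depends continuously on a Doppler frequency $f\in[f_0-\Delta,f_0+\Delta]$, with $\mathbf v(f_0)=\mathbf p$. The critical mismatch is

$$
f_c(\alpha)=\inf\{|f-f_0| : P_{\rm ASMF}(\alpha)\ge P_{\rm ANMF}(\alpha)\text{ at }\mathbf v(f)\},
$$

with $\inf\emptyset=\infty$.

All comparisons below are exact statements about (2). They apply to the finite-sample probabilities up to the vanishing error in Proposition 1. In particular, the limit $\alpha\to\infty$ is taken after the large dimensional approximation.

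## III. EFFICIENCY OF QUADRATIC DETECTORS

### A. Monotonicity of the efficiency

We state the inequality for real forms, which include the Hermitian ones. In this section, $\beta$ is given by (1) with $\mathbf z\sim\mathcal N(\mathbf 0,\frac12\mathbf I_k)$, a real positive definite matrix $\mathbf W$ and a nonzero $\mathbf u\in\mathbb R^k$. The threshold satisfies $\beta(0)=\eta$.

For $\nu\in\{\frac12,1,\frac32,\dots\}$, let $B_\nu(\lambda)=\mathbb P[G_\nu(\lambda)>b_\nu]$, with $b_\nu$ chosen so that $B_\nu(0)=\eta$. The case $\nu=1$ is the noncoherent matched filter, and $\nu=\frac12$ is the two-sided $z$-test. Both $\beta$ and $B_\nu$ increase continuously and strictly from $\eta$ to $1$. The efficiency is

$$
\mathcal E(\lambda)=\frac{B_\nu^{-1}(\beta(\lambda))}{\lambda},\qquad\lambda>0 .
$$

It is the fraction of the SNR $\lambda$ that the reference test needs to reach the same detection probability.

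**Theorem 2** (Monotone efficiency). *Suppose that $k>2\nu$ and that the largest eigenvalue of $\mathbf W$ has multiplicity at least $2\nu$. Then, for every $\mathbf u\ne\mathbf 0$ and $\eta\in(0,1)$, we have $\mathcal E'(\lambda)>0$ for all $\lambda>0$. Moreover,*

$$
\lim_{\lambda\to0}\mathcal E(\lambda)=\mathcal E_0\triangleq\frac{\beta'(0)}{B_\nu'(0)}>0,\qquad\lim_{\lambda\to\infty}\mathcal E(\lambda)=\|\mathbf u\|^2 .
$$

*Proof.* See Appendix A. $\square$

With $\nu=1$, the theorem covers every positive definite Hermitian form in $r\ge2$ complex variables. Taking $\mathbf W=\mathbf I$ shows that the square-law integration loss for a steady target strictly decreases with the required detection probability. With $\nu=\frac12$, the theorem covers every positively weighted chi-square test in two or more real variables.

The theorem also lets one point of a power curve control the whole curve. If $\beta(\lambda_0)=B_\nu(L_0)$ with $\lambda_0>0$, then

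$$
\beta(s\lambda_0)>B_\nu(sL_0)\quad(s>1),\qquad\beta(s\lambda_0)<B_\nu(sL_0)\quad(0<s<1).
$$

These bounds do not involve the weights. They become equalities in the limit where $\mathbf W$ has rank $2\nu$ and $\mathbf u$ lies in its range.

### B. Role of the quadratic structure

If the reference filter knew the phase of the target, its power would be $\Phi(\Phi^{-1}(\eta)+\sqrt{2\lambda})$. Weak monotonicity would then follow for every symmetric convex acceptance region, because Ehrhard's inequality [16] makes $\Phi^{-1}(\beta)$ convex in $\sqrt\lambda$. For the noncoherent reference, convexity is not enough.

To see this, take independent standard complex Gaussians $z_1,z_2$ and consider the level-$\eta$ test

$$
|z_1+\sqrt\lambda|+\epsilon\,|z_2+K\sqrt\lambda|>t_\epsilon .
$$

Let $\psi(\lambda)=\mathbb E|z_1+\sqrt\lambda|$, and let $q_\lambda$ be the density of $|z_1+\sqrt\lambda|$ at $t_0$. Differentiating at $\epsilon=0$ gives $dt_\epsilon/d\epsilon=\psi(0)$ and

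$$
\mathcal E(\lambda)=1+\epsilon\,\frac{q_\lambda\,[\psi(K^2\lambda)-\psi(0)]}{\lambda B_1'(\lambda)}+o(\epsilon).
$$

The coefficient of $\epsilon$ grows like $K^2$ at $\lambda=K^{-2}$, and is $O(K)$ at $\lambda=1$. For $K$ large and then $\epsilon>0$ small, we obtain $\mathcal E(K^{-2})>\mathcal E(1)$.

## IV. COMPARISON OF THE DETECTORS UNDER MISMATCH

From now on $\mathbf W$ is a positive definite Hermitian matrix of size $r\ge2$, $\mathbf u\ne\mathbf 0$, and $B=B_1$.

### A. Effect of the texture

Put $\bar\beta(\lambda)=\mathbb E\,\beta(\lambda/\tau)$ and $\bar B(\lambda)=\mathbb E\,B(\lambda/\tau)$, and define

$$
\bar{\mathcal E}(\lambda)=\bar B^{-1}(\bar\beta(\lambda))/\lambda .
$$

By (2),

$$
\operatorname{sign}\big(P_{\rm ASMF}(\alpha)-P_{\rm ANMF}(\alpha)\big)=\operatorname{sign}\big(\bar{\mathcal E}(\alpha^2)-g\big).\tag{3}
$$

**Assumption A-3.** The variable $\log\tau$ is constant or has a log-concave density.

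This covers Gaussian clutter, gamma textures (K clutter), inverse gamma textures (Pareto clutter), and lognormal, Weibull and inverse Gaussian textures. A target whose power fluctuates by an independent gamma factor $\xi$ is covered by replacing $\tau$ with $\tau/\xi$, since convolution preserves log-concavity.

Under A-3, the tail index

$$
a=\lim_{x\to\infty}\frac{-\log\mathbb P[\tau>x]}{\log x}
$$

exists in $(0,\infty]$. It is infinite in Gaussian and K clutters, and equals the shape parameter in Pareto clutter.

**Theorem 3** (Compound Gaussian clutters).

1) *For every texture law and every $\lambda>0$, we have $\mathcal E_0<\bar{\mathcal E}(\lambda)<\|\mathbf u\|^2$.*

2) *Under A-3, $\bar{\mathcal E}$ is strictly increasing.*

3) *Under A-3, if $a=\infty$ then $\bar{\mathcal E}(\infty)=\|\mathbf u\|^2$. If $a<\infty$, then*

$$
\bar{\mathcal E}(\infty)=\left(\frac{\int_0^\infty x^{a-1}(1-B(x))\,dx}{\int_0^\infty x^{a-1}(1-\beta(x))\,dx}\right)^{1/a}<\|\mathbf u\|^2 .\tag{4}
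$$

*Proof.* See Appendix B. $\square$

Assumption A-3 is also necessary, even if only equal weights are considered.

**Theorem 4** (Converse). *Fix a texture law, and take $\mathbf W=\mathbf I_r$ and $\|\mathbf u\|=1$. If $\bar{\mathcal E}$ is nondecreasing for every $r\ge2$ and every $\eta\in(0,1)$, then A-3 holds.*

*Proof.* See Appendix C. $\square$

### B. The critical mismatch

The condition $\mathbf u\ne\mathbf 0$ means $\mathbf H^*\mathbf Q\mathbf v\ne\mathbf 0$. It holds whenever $\mathbf v$ lies in the range of $\mathbf H$.

**Corollary 5** (Single crossing). *Assume A-1 to A-3.*

1) *Let $\mathbf H^*\mathbf Q\mathbf v\ne\mathbf 0$. If $P_{\rm ASMF}(\alpha_0)\ge P_{\rm ANMF}(\alpha_0)$ for some $\alpha_0>0$, then $P_{\rm ASMF}(\alpha)>P_{\rm ANMF}(\alpha)$ for all $\alpha>\alpha_0$.*

2) *Let $\mathbf H^*\mathbf Q\mathbf v(f)\neq\mathbf 0$ on the Doppler interval. Then $f_c$ is nonincreasing on $(0,\infty)$. If $0<f_c(\alpha_0)<\infty$, then $f_c(\alpha)<f_c(\alpha_0)$ for all $\alpha>\alpha_0$.*

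*Proof.* Item 1 follows from (3) and Theorem 3, and it implies that $f_c$ is nonincreasing. If $0<f_c(\alpha_0)<\infty$, continuity in $f$ shows that the infimum is attained at some $f_1\ne f_0$. For $\alpha>\alpha_0$, the ASMF is strictly better at $f_1$, and hence also at nearby frequencies closer to $f_0$. $\square$

We next identify the winner at high SNR.

**Corollary 6** (High SNR). *Assume A-1 to A-3, that the detectors use the same $\rho$, and that $\mathbf p$ lies in the range of $\mathbf H$. Let $\mathbf v_\star$ be a unit vector proportional to $\mathbf H(\mathbf H^*\mathbf Q\mathbf H)^{-1}\mathbf H^*\mathbf C\mathbf Q^2\mathbf p$.*

1) *At $\mathbf v=\mathbf v_\star$, the ANMF is strictly better for every $\alpha>0$.*

2) *If $a=\infty$, then for each $\mathbf v$ in the range of $\mathbf H$ that is not collinear with $\mathbf v_\star$, the ASMF is strictly better for all sufficiently large $\alpha$.*

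3) *If $a<\infty$, then $\mathbf v_\star$ has a neighborhood on which the ANMF is strictly better for every $\alpha>0$.*

*Proof.* Write $\mathbf p=\mathbf H\mathbf b$. By the Cauchy–Schwarz inequality,

$$
g=\frac{|\mathbf b^*\boldsymbol\Sigma^{1/2}\mathbf u|^2}{\mathbf b^*\boldsymbol\Sigma\mathbf b}\le\|\mathbf u\|^2,
$$

with equality exactly when $\mathbf H^*\mathbf Q\mathbf v$ is proportional to $\boldsymbol\Sigma\mathbf b$. In the range of $\mathbf H$, this means that $\mathbf v$ is collinear with $\mathbf v_\star$. Items 1 and 2 now follow from (3) and Theorem 3.

For item 3, (4) gives $\bar{\mathcal E}(\infty)<g$ at $\mathbf v_\star$. The gain $g$ is continuous in $\mathbf v$, and $\bar{\mathcal E}(\infty)$ is upper semicontinuous by Fatou's lemma. The inequality therefore persists near $\mathbf v_\star$, and $\bar{\mathcal E}(\alpha^2)<\bar{\mathcal E}(\infty)$ for every $\alpha$. $\square$

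The exceptional direction $\mathbf v_\star$ is the nominal one only when $\mathbf H^*\mathbf C\mathbf Q^2\mathbf p$ is proportional to $\mathbf H^*\mathbf Q\mathbf p$. Otherwise, in Gaussian or K clutter, the ASMF overtakes the ANMF at a finite SNR even when there is no mismatch.

### C. Choice of the regularization parameter

The value of $\rho$ that maximizes $P_{\rm ASMF}$ generally depends on $\alpha$ and on the texture law, both of which are unknown. Theorem 3 gives, for every $\alpha>0$ and every texture,

$$
\bar B(\mathcal E_0\alpha^2)<P_{\rm ASMF}(\alpha)<\bar B(\|\mathbf u\|^2\alpha^2).
$$

By Theorem 2, neither constant can be improved. Let $w_1,\dots,w_r$ be the eigenvalues of $\mathbf W$, and $u_j$ the coordinates of $\mathbf u$ in its eigenbasis. Formula (6) below yields

$$
\mathcal E_0=\frac1{\eta\log(1/\eta)}\sum_{j=1}^r|u_j|^2\big(\mathbb P[\mathbf z^*\mathbf W\mathbf z+w_jV>t]-\eta\big),
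$$

which involves only central laws.

The rule of [6] maximizes an estimate of $\|\mathbf u\|^2$ at $\mathbf v=\mathbf p$. Under A-3 with $a=\infty$, it thus targets the high-SNR efficiency. Maximizing $\mathcal E_0$ instead maximizes the worst efficiency over all SNRs and all textures. This criterion is a function of the same quantities that are estimated in [6, Proposition 6].

## V. NUMERICAL ILLUSTRATION

The values in this section are evaluations of closed forms; no simulation is involved.

Take $\mathbf C=\mathbf I$ and a common $\rho$, and let $\mathbf p$ and $\mathbf v$ lie in the range of $\mathbf H$, with $|\mathbf p^*\mathbf v|=\cos\theta$. Then $\mathbf W$ is scalar, $\|\mathbf u\|^2=\zeta$ and $g=\zeta\cos^2\theta$. Put $\lambda=\zeta\alpha^2$ and normalize $\mathbf u$ to unit length. The detectors tie at the angle $\theta_c$ given by $\cos^2\theta_c=\bar{\mathcal E}(\lambda)$.

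### A. Range of the critical angle

If $\mathbb E[1/\tau]<\infty$, dominated convergence gives

$$
\bar{\mathcal E}(0+)=\mathcal E_0=\frac{b_r^{\,r}e^{-b_r}}{r!\,\eta\log(1/\eta)}.
$$

We take $r=3$ and $\eta=10^{-3}$, as in [6], so that $b_1\approx6.908$ and $b_3\approx11.229$. By the representation (10) of Appendix C, the limit (4) equals

$$
\frac{b_1}{b_3-2+(2+b_3)e^{-b_3}}\quad(a=1),\qquad\left(\frac{b_1^2+2b_1}{b_3^2-2b_3+2-2e^{-b_3}}\right)^{1/2}\quad(a=2).
$$

| Target and clutter | $a$ | $\bar{\mathcal E}(0+)$ | $\bar{\mathcal E}(\infty)$ | $\theta_c$, low to high SNR |
|---|---|---|---|---|
| Steady; Gaussian, or K with shape above 1 | $\infty$ | 0.454 | 1 | $48^\circ$ to $0^\circ$ |
| Steady; Pareto with shape 2 | 2 | 0.454 | 0.763 | $48^\circ$ to $29^\circ$ |
| Swerling I; Gaussian | 1 | 0.454 | 0.748 | $48^\circ$ to $30^\circ$ |

### B. Rate of decrease

In Gaussian clutter, put $L=\lambda\mathcal E(\lambda)$. The tail estimate (5) below gives

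$$
(\sqrt L-\sqrt{b_1})^2=(\sqrt\lambda-\sqrt{b_r})^2+O(\log\lambda),
$$

and hence

$$
\sin^2\theta_c\sim\frac{2(\sqrt{b_r}-\sqrt{b_1})}{\sqrt\lambda}\qquad(\lambda\to\infty).
$$

The critical angle thus decays like $\lambda^{-1/4}$, and halving it at high SNR takes about 12 dB. The amplitudes simulated in [6] span only 3.5 dB. Although their covariance differs from ours, this slow rate is a plausible reason why no dependence was visible.

## VI. CONCLUSION

We proved that the efficiency of a positive definite Hermitian detector of rank at least two, relative to the noncoherent matched filter, strictly increases with the SNR. Monotonicity survives for all ranks and levels exactly when the logarithm of the texture has a log-concave law. For such clutters, and in the large dimensional approximation, raising the SNR can change the winner only from the ANMF to the ASMF. The tail of the texture determines how far this change goes. We have not addressed whether single crossing also holds exactly for the normalized statistics at finite $N$ and $n$.

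## APPENDIX A
## PROOF OF THEOREM 2

We use two classical results.

- *Ehrhard's inequality* [16]. If $\mu$ is a nondegenerate Gaussian measure, $K_0,K_1$ are convex bodies and $0\le s\le1$, then $\Phi^{-1}(\mu((1-s)K_0+sK_1))\ge(1-s)\Phi^{-1}(\mu(K_0))+s\,\Phi^{-1}(\mu(K_1))$.
- *Prékopa's theorem* [17]. Integrating a log-concave function over some of its variables gives a log-concave function of the others.

The variable $G_\nu(\lambda)$ is a gamma variable whose shape is $\nu$ plus a Poisson variable of mean $\lambda$. Its density is $\gamma_\nu(x)e^{-\lambda}F_\nu(\lambda x)$, where

$$
\gamma_\nu(x)=\frac{x^{\nu-1}e^{-x}}{\Gamma(\nu)},\qquad F_\nu(x)=\sum_{i\ge0}\frac{\Gamma(\nu)\,x^i}{i!\,\Gamma(\nu+i)} .
$$

For fixed $b>0$ and $\lambda\to\infty$,

$$
\log\mathbb P[G_\nu(\lambda)\le b]=-(\sqrt\lambda-\sqrt b)^2+O(\log\lambda).\tag{5}
$$

Indeed, this is the probability that a Gaussian vector with covariance $\frac12\mathbf I$ and mean of norm $\sqrt\lambda$ falls in the centered ball of radius $\sqrt b$. For the upper bound, enclose the ball in its tangent half-space at the point nearest the mean. For the lower bound, integrate over the ball of radius $\lambda^{-1/2}$ that is internally tangent at that point.

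The proof has four steps. Step 1 is a concavity property of the Marcum function. Step 2 moves the signal to the top eigenspace. A transfer of this kind is used in [12] to compare powers; here the power is held fixed and slopes are compared. Step 3 treats the top eigenspace, combining a comparison on the normal quantile scale, in the spirit of [18], with a sign-change argument of the type developed in [19]. Step 4 concludes.

### Step 1: Concavity on the normal quantile scale

**Lemma 7.** *For every $b>0$, the function $\lambda\mapsto\Phi^{-1}(\mathbb P[G_\nu(\lambda)>b])$ has a negative second derivative on $[0,\infty)$.*

*Proof.* We begin with a maximum principle. Let $U$ be a smooth function from an interval to $(0,1)$, with $U'=e^\ell$ and $\ell'''>0$, and put $\Psi=\Phi^{-1}\circ U$. We claim that if $\Psi''$ is negative at two points, then it is negative between them.

From $\Psi'=e^\ell/\phi(\Psi)$ we get $\Psi''/\Psi'=\ell'+\Psi\Psi'$. The function $A=\phi(\Psi)\Psi''/\Psi'$ has the sign of $\Psi''$ and satisfies

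$$
A'=\phi(\Psi)(\ell''+\Psi'^2),\qquad\big(A'/\phi(\Psi)\big)'=\ell'''+2\Psi'\Psi''.
$$

If the claim failed, $A$ would have a nonnegative interior maximum. At that point $A'=0$, and the second identity gives $A''>0$, a contradiction.

We apply the claim first to $U(s)=\mathbb P[G_\nu(0)>e^{-s}]$ on $\mathbb R$. Here $\ell(s)=-\nu s-e^{-s}-\log\Gamma(\nu)$, so $\ell'''>0$. The strictly increasing function $\Psi$ is asymptotic to $\sqrt{2\nu s}$ at $+\infty$ and to $-\sqrt2\,e^{-s/2}$ at $-\infty$. It is therefore not convex on any half-line, and the claim gives $\Psi''<0$ everywhere. Writing $y(b)=\Phi^{-1}(\mathbb P[G_\nu(0)\le b])$, we have $\Psi(s)=-y(e^{-s})$. Hence

$$
1+b\,y''(b)/y'(b)>0\qquad(b>0).
$$

Now take $U(\lambda)=\mathbb P[G_\nu(\lambda)>b]$. Differentiating the Poisson mixture gives $U'(\lambda)=\gamma_{\nu+1}(b)e^{-\lambda}F_{\nu+1}(\lambda b)$. By [20, Sec. 15.41],

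$$
F_{\nu+1}(x)=\prod_{i\ge1}\big(1+4x/j_{\nu,i}^2\big),
$$

where $j_{\nu,i}$ are the positive zeros of the Bessel function $J_\nu$. Thus $\ell'''>0$ on $[0,\infty)$.

At the origin, $\ell'(0)=b/(\nu+1)-1$, $\Psi(0)=-y(b)$ and $\Psi'(0)=b\,y'(b)/\nu$. Also $y'=\gamma_\nu/\phi(y)$, so $y''/y'=(\nu-1)/b-1+yy'$. Therefore

$$
\frac{\Psi''(0)}{\Psi'(0)}=\frac b{\nu+1}-1-\frac b\nu\,yy'=-\frac{b}{\nu(\nu+1)}-\frac1\nu\Big(1+\frac{b\,y''}{y'}\Big)<0 .
$$

By (5), $\Psi(\lambda)=O(\sqrt\lambda)$. Since $\Psi'>0$, the second derivative $\Psi''$ is negative at arbitrarily large points. The claim completes the proof. $\square$

### Step 2: At a given power, the slope is smallest on the top eigenspace

Let $w_1>\dots>w_d$ be the distinct eigenvalues of $\mathbf W$, with multiplicities $2\nu_1,\dots,2\nu_d$. For $\boldsymbol\lambda\in[0,\infty)^d$, put

$$
X=\sum_jw_jG_{\nu_j}(\lambda_j),\qquad\mathcal P(\boldsymbol\lambda)=\mathbb P[X>t],\qquad\mathcal S(\boldsymbol\lambda)=\sum_l\lambda_l\,\partial_l\mathcal P(\boldsymbol\lambda),
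$$

where the summands of $X$ are independent and $\partial_l=\partial/\partial\lambda_l$. Let $\mathbf u_j$ be the projection of $\mathbf u$ on the $j$-th eigenspace. At $\lambda_j=\lambda\|\mathbf u_j\|^2$, we have $\mathcal P=\beta(\lambda)$ and $\mathcal S=\lambda\beta'(\lambda)$.

For any bounded measurable $\chi$, the Poisson series shows that $\mathbb E\chi(X)$ is an entire function of $\boldsymbol\lambda$, and that

$$
\partial_l\,\mathbb E\chi(X)=\mathbb E\chi(X+w_lV)-\mathbb E\chi(X).\tag{6}
$$

Let $h_j(x)=w_j^{-1}\mathbb E[e^{-(x-X)/w_j};X\le x]$ be the density of $X+w_jV$. It is continuous, positive for $x>0$ and zero for $x\le0$. Two applications of (6) give

$$
\partial_j\mathcal P=w_jh_j(t)>0,\qquad\partial_l\log\partial_j\mathcal P=\mathbb E\,\frac{h_j(t-w_lV)}{h_j(t)}-1 .\tag{7}
$$

**Lemma 8.** *For all $j$ and $l$, we have $\partial_l\log\partial_1\mathcal P\le\partial_l\log\partial_j\mathcal P$.*

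*Proof.* By (7), it suffices to show that $h_1/h_j$ is nondecreasing on $(0,\infty)$.

The variable $Y=X+w_jV$ is a positive definite quadratic form $q(\mathbf s)$ in a Gaussian vector $\mathbf s$ with covariance $\frac12\mathbf I_{k+2}$. The eigenvalues of $q$ are at most $w_1$, so the density of $\mathbf s$ multiplied by $e^{q(\mathbf s)/w_1}$ is log-concave. The set $\{(\mathbf s,x):q(\mathbf s)\le x\}$ is convex. By Prékopa's theorem,

$$
T(x)=\mathbb E[e^{Y/w_1};Y\le x]
$$

is log-concave.

The density of $Y+w_1V'$ is $\tilde h(x)=w_1^{-1}e^{-x/w_1}T(x)$, and $T'(x)=e^{x/w_1}h_j(x)$. Hence $\tilde h/h_j=T/(w_1T')$ is nondecreasing. Finally, the Laplace transform identity

$$
\frac1{1+sw_1}=\frac{w_j/w_1}{1+sw_j}+\frac{1-w_j/w_1}{(1+sw_j)(1+sw_1)}
$$

shows that $h_1=(w_j/w_1)h_j+(1-w_j/w_1)\tilde h$. The lemma follows. $\square$

Fix $\boldsymbol\lambda\ne\mathbf 0$. For $s\in[0,1]$, set $\lambda_j(s)=(1-s)\lambda_j$ for $j\ge2$, and choose $\lambda_1(s)\ge\lambda_1$ so that $\mathcal P(\boldsymbol\lambda(s))=\mathcal P(\boldsymbol\lambda)$. This choice exists and is unique, because $\mathcal P$ is strictly increasing in each coordinate and tends to $1$ as $\lambda_1\to\infty$. It is smooth by the implicit function theorem, and $\lambda_1'(s)\,\partial_1\mathcal P=\sum_{j\ge2}\lambda_j\,\partial_j\mathcal P$.

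Since $\partial_i\mathcal S=\partial_i\mathcal P\,(1+\sum_l\lambda_l\,\partial_l\log\partial_i\mathcal P)$, Lemma 8 yields

$$
\frac{d}{ds}\mathcal S(\boldsymbol\lambda(s))=\sum_{j\ge2}\lambda_j\,\partial_j\mathcal P\sum_l\lambda_l(s)\big(\partial_l\log\partial_1\mathcal P-\partial_l\log\partial_j\mathcal P\big)\le0 .
$$

Write $\tilde\beta(\lambda)=\mathcal P(\lambda,0,\dots,0)$. We have shown that for every $\lambda>0$ there is a $\mu>0$ such that

$$
\beta(\lambda)=\tilde\beta(\mu),\qquad\lambda\beta'(\lambda)\ge\mu\tilde\beta'(\mu).\tag{8}
$$

### Step 3: The top eigenspace

Fix $\mu>0$, and define $L$ by $B_\nu(L)=\tilde\beta(\mu)$. We prove that $\mu\tilde\beta'(\mu)>LB_\nu'(L)$.

Because $\nu_1\ge\nu$, we can write

$$
\tilde\beta(\lambda)=\mathbb E\,\omega(G_\nu(\lambda)),\qquad\omega(x)=\mathbb P[R>t_1-x],\qquad t_1=t/w_1,
$$

where $R$ is a central positive definite form in the remaining $k-2\nu\ge1$ variables. The function $\omega$ is continuous, lies in $(0,1)$ on $[0,t_1)$, and equals $1$ afterwards.

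Ehrhard's inequality, applied to dilates of an ellipsoid, shows that $\Phi^{-1}(\mathbb P[R\le x])$ is concave in $\sqrt x$. It is increasing, so it is also concave in $x$. Hence $\Phi^{-1}\circ\omega$ is convex on $[0,t_1)$.

The function $\omega$ is a randomized test of level $\eta$ based on $G_\nu$, and it is not an indicator. The likelihood ratio $e^{-\mu}F_\nu(\mu x)$ is strictly increasing, so the Neyman–Pearson lemma gives $\tilde\beta(\mu)<B_\nu(\mu)$. Thus $\kappa=L/\mu$ lies in $(0,1)$.

Let $\mathbf s,\mathbf s'\in\mathbb R^{2\nu}$ be independent Gaussian vectors with covariance $\frac12\mathbf I$, with $\|\mathbb E\mathbf s\|^2=\lambda$ and $\mathbb E\mathbf s'=\mathbf 0$. Then $\|\sqrt\kappa\,\mathbf s+\sqrt{1-\kappa}\,\mathbf s'\|^2$ has the law of $G_\nu(\kappa\lambda)$. Conditioning on $\mathbf s$ gives

$$
B_\nu(\kappa\lambda)=\mathbb E\,\omega_\kappa(G_\nu(\lambda)),\qquad\omega_\kappa(x)=\mathbb P\Big[G_\nu\Big(\frac{\kappa x}{1-\kappa}\Big)>\frac{b_\nu}{1-\kappa}\Big].
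$$

By Lemma 7, $\Phi^{-1}\circ\omega_\kappa$ is strictly concave.

Put $D=\omega-\omega_\kappa$ and $F(x)=F_\nu(\mu x)$. The curves $\tilde\beta(\lambda)$ and $B_\nu(\kappa\lambda)$ agree at $0$ and at $\mu$, so

$$
\int D\,\gamma_\nu=\int FD\,\gamma_\nu=0 .
$$

On $[0,t_1)$, $D$ has the sign of the strictly convex function $\Phi^{-1}\circ\omega-\Phi^{-1}\circ\omega_\kappa$. On $[t_1,\infty)$ it is positive, so it must be negative somewhere. Hence there are $0\le x_1<x_2$ such that $D<0$ on $(x_1,x_2)$ and $D>0$ outside $[x_1,x_2]$.

Define $\psi$ by $\psi(F(x))=xF'(x)$. Then $\psi'(F(x))=1+xF''(x)/F'(x)$. This is strictly increasing, since $F'$ is a power series with positive coefficients and so $\log F'(e^s)$ is strictly convex. Thus $\psi$ is strictly convex.

Let $\psi_0$ be the affine function that agrees with $\psi$ at $F(x_1)$ and $F(x_2)$. Away from $x_1$ and $x_2$, the function $(\psi-\psi_0)\circ F$ has the same strict sign as $D$. Using the two vanishing integrals,

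$$
\mu\tilde\beta'(\mu)-LB_\nu'(L)=e^{-\mu}\int(xF'-\mu F)\,D\,\gamma_\nu=e^{-\mu}\int\big((\psi-\psi_0)\circ F\big)\,D\,\gamma_\nu>0 .
$$

### Step 4: Conclusion

Let $L(\lambda)=B_\nu^{-1}(\beta(\lambda))$. By (8) and Step 3, $\lambda\beta'(\lambda)>LB_\nu'(L)$. Since $\beta'=B_\nu'(L)L'$, this says $\lambda L'>L$, that is, $\mathcal E'>0$.

The limit at zero is $L'(0)=\beta'(0)/B_\nu'(0)$, which is positive by (7). At infinity, the quadratic form lies between $w_d$ and $w_1$ times $\|\mathbf z+\sqrt\lambda\,\mathbf u\|^2$. Hence (5) gives $\log(1-\beta(\lambda))\sim-\lambda\|\mathbf u\|^2$. It also gives $\log(1-B_\nu(L))\sim-L$. Therefore $L/\lambda\to\|\mathbf u\|^2$. $\square$

## APPENDIX B
## PROOF OF THEOREM 3

1) Theorem 2 gives $B(\mathcal E_0x)<\beta(x)<B(\|\mathbf u\|^2x)$ for all $x>0$. Put $x=\lambda/\tau$ and take expectations.

2) If $\tau$ is constant, this is Theorem 2. Otherwise let $\pi$ be the log-concave density of $-\log\tau$. Fix $\theta_0\in\mathbb R$ and put $\kappa=\bar{\mathcal E}(e^{\theta_0})$. By item 1 and Theorem 2, the function $D(s)=\beta(e^s)-B(\kappa e^s)$ is negative before some point $s_0$ and positive after it. Let

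$$
J(\theta)=\int D(s)\,\pi(s-\theta)\,ds=\bar\beta(e^\theta)-\bar B(\kappa e^\theta).
$$

For $\theta>\theta_0$, log-concavity shows that

$$
\pi(s-\theta)\pi(s_0-\theta_0)-\pi(s-\theta_0)\pi(s_0-\theta)
$$

is nonpositive for $s<s_0$ and nonnegative for $s>s_0$. Multiplying by $D(s)$ and integrating gives

$$
\pi(s_0-\theta_0)\,J(\theta)\ge\pi(s_0-\theta)\,J(\theta_0).\tag{9}
$$

Since $J(\theta_0)=0$, the density $\pi(\cdot-\theta_0)$ has mass on both sides of $s_0$, so $\pi(s_0-\theta_0)>0$. Equality in (9) would make two distinct translates of $\pi$ proportional, hence equal, almost everywhere. This is impossible for a probability density. Thus $J(\theta)>0$, which means $\bar{\mathcal E}(e^\theta)>\kappa$.

3) Let $\bar F(x)=\mathbb P[\tau>x]$. If $\tau$ is unbounded, Prékopa's theorem shows that $s\mapsto\log\bar F(e^s)$ is concave, and its slope decreases to $-a$. Consequently, for every $y>1$,

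$$
\bar F(x/y)/\bar F(x)\uparrow y^a\qquad(x\to\infty).
$$

Suppose first that $a<\infty$. The ratio then converges to $y^a$ for all $y>0$, and is at most $\max(1,y^a)$. Let $\Lambda$ and $\Lambda_1$ be nonnegative variables, independent of $\tau$, with distribution functions $\beta$ and $B$. Each has an atom $\eta$ at zero, and all their moments are finite by (5). Since $1-\bar\beta(\lambda)=\mathbb P[\tau\Lambda>\lambda]$, dominated convergence gives, for every $\kappa>0$,

$$
\frac{1-\bar\beta(\lambda)}{\bar F(\lambda)}\to\mathbb E\Lambda^a,\qquad\frac{1-\bar B(\kappa\lambda)}{\bar F(\lambda)}\to\kappa^{-a}\,\mathbb E\Lambda_1^a .
$$

Comparing the two limits shows that $\bar{\mathcal E}(\infty)^a=\mathbb E\Lambda_1^a/\mathbb E\Lambda^a$, which is the equality in (4). The strict inequality follows from $\beta(x)<B(\|\mathbf u\|^2x)$.

Suppose now that $a=\infty$, and fix $\kappa\in(\mathcal E_0,\|\mathbf u\|^2)$. The function $\beta(x)-B(\kappa x)$ is at least $-1$ everywhere and positive beyond some $x_0>0$. If $\tau$ is bounded, then $\lambda/\tau>x_0$ almost surely for large $\lambda$, so $\bar\beta(\lambda)>\bar B(\kappa\lambda)$. If $\tau$ is unbounded, let $\delta>0$ be the minimum of this function on $[2x_0,3x_0]$. Then

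$$
\bar\beta(\lambda)-\bar B(\kappa\lambda)\ge\delta\Big[\bar F\Big(\frac\lambda{3x_0}\Big)-\bar F\Big(\frac\lambda{2x_0}\Big)\Big]-\bar F\Big(\frac\lambda{x_0}\Big).
$$

This is positive for large $\lambda$, because the first tail probability dominates the other two. In both cases $\bar{\mathcal E}(\infty)\ge\kappa$, and we let $\kappa\uparrow\|\mathbf u\|^2$. $\square$

## APPENDIX C
## PROOF OF THEOREM 4

Let $\mathbf W=\mathbf I_r$ and $\|\mathbf u\|=1$, and let $K_\lambda,K_t$ be independent Poisson variables with means $\lambda$ and $t$. Then $\beta(\lambda)=\mathbb P[K_t\le r-1+K_\lambda]$. Hence $\beta$ is the distribution function of

$$
\Lambda=V_1+\dots+V_M,\qquad M=\max(K_t-r+1,\,0),\tag{10}
$$

where the $V_i$ are independent unit exponentials. In the same way, $B$ is the distribution function of a sum $\Lambda_1$ of unit exponentials whose number is Poisson with mean $b_1=-\log\eta$.

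Choose $\eta$ so that $t=2r$, and let $r\to\infty$. Cramér's theorem for sums of exponentials gives $b_1/r\to1-\log2$. The truncation in $M$ is active with exponentially small probability, so $\mathbb E\Lambda\sim r$ and $\operatorname{Var}\Lambda=\mathbb EM+\operatorname{Var}M\sim3r$. Also $\mathbb E\Lambda_1=b_1$ and $\operatorname{Var}\Lambda_1=2b_1$. Both variables have fourth central moments $O(r^2)$. The centered variables $\delta=\Lambda/\mathbb E\Lambda-1$ and $\delta_1=\Lambda_1/b_1-1$ therefore satisfy

$$
r\,\mathbb E\delta^2\to3,\qquad r\,\mathbb E\delta_1^2\to\frac2{1-\log2}>3,\qquad\mathbb E|\delta|^3+\mathbb E|\delta_1|^3=O(r^{-3/2}).
$$

Fix $\sigma>0$, and let $Z$ be an independent standard normal variable. Let $\Pi$ be the distribution function of $\log\tau+\sigma Z$. Its density $\pi$ is positive and smooth, with bounded derivatives. Uniformly in $\theta\in\mathbb R$ and $x\ge-1$, with the convention $\Pi(+\infty)=1$,

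$$
\Pi(\theta-\log(1+x))=\Pi(\theta)-\pi(\theta)x+\tfrac12\big(\pi(\theta)+\pi'(\theta)\big)x^2+O(|x|^3).
$$

This is Taylor's formula for $|x|\le\frac12$, and follows from boundedness otherwise.

For $\gamma\in\mathbb R$, put $\kappa=e^{\gamma/r}b_1/\mathbb E\Lambda$ and

$$
D_r(s)=\bar\beta(e^s\,\mathbb E\Lambda)-\bar B(\kappa e^s\,\mathbb E\Lambda),\qquad J_r(\theta)=\mathbb E\,D_r(\theta-\sigma Z).
$$

Then

$$
J_r(\theta)=\mathbb E\,\Pi(\theta-\log(1+\delta))-\mathbb E\,\Pi(\theta+\gamma/r-\log(1+\delta_1)).
$$

With $c_0=\frac1{1-\log2}-\frac32>0$, the expansion gives

$$
rJ_r(\theta)\to-\pi(\theta)\Big[\gamma+c_0+c_0\frac{\pi'(\theta)}{\pi(\theta)}\Big].\tag{11}
$$

By hypothesis $\bar{\mathcal E}$ is nondecreasing. So either $D_r$ never takes both signs, or it is nonpositive before some point and nonnegative after it. The argument leading to (9), with the Gaussian density as kernel, then excludes $J_r(\theta_1)>0>J_r(\theta_2)$ for $\theta_1<\theta_2$.

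Suppose that $(\pi'/\pi)(\theta_1)<(\pi'/\pi)(\theta_2)$ for some $\theta_1<\theta_2$. We could choose $\gamma$ so that the bracket in (11) is negative at $\theta_1$ and positive at $\theta_2$. For large $r$, this would produce the excluded pattern. Hence $\pi'/\pi$ is nonincreasing, and $\log\tau+\sigma Z$ has a log-concave density for every $\sigma>0$.

Weak limits of log-concave probability measures are log-concave, and a log-concave probability measure on $\mathbb R$ is a point mass or has a log-concave density [21]. Letting $\sigma\to0$ proves A-3. $\square$
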